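# The Wing-Switching Method: Global Guarantees for the Butterfly Relaxation of Convex Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxation methods for mathematical programs with complementarity constraints are usually judged by the stationarity of their limit points. We prove a global guarantee for the butterfly relaxation of Migot, Haddou and Dussault.

Consider a solvable program with convex data, $q$ affine complementarity pairs, and an objective bounded below on the convex relaxation. Enumerating its branches takes $2^q$ convex programs. Suppose that the wings of the butterfly have secant slope at least $\kappa\in(0,1)$ at a global minimizer. We give a randomized method which, with high probability and up to any tolerance, finds a point of the relaxed set whose value does not exceed the global optimum of the original program. Up to polynomial factors, it solves $2^{(1-\kappa/2)q}$ convex programs. These may be solved inexactly, no constraint qualification is needed, and the tolerance and the size of the minimizer enter only through logarithms.

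Combined with branching, the method finds a complementary point that is globally optimal up to the tolerance. The count is then $2^{(1-\kappa/2)q}M^{\kappa/2}$, where $M$ is the number of wing patterns whose relaxed value reaches the optimum. For rational linear data and straight wings, both results hold without tolerances and in bit complexity. For straight wings, oracle lower bounds show that the exponent for finding a relaxed point has exact order $(1-\kappa)q$ as $\kappa\to1$, and that our saving in it is optimal up to a factor $O(\log(1/\kappa))$ as $\kappa\to0$.

**Keywords:** MPCC - relaxation methods - butterfly relaxation - global optimization - randomized algorithms - complexity

**AMS Subject Classification:** 90C33, 90C26, 90C60, 68W20

## 1 Introduction

This paper studies the mathematical program with complementarity constraints

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0, \tag{MPCC}$$

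where $G,H:\mathbb R^n\to\mathbb R^q$. Deciding which member of each pair $(G_i,H_i)$ vanishes splits the feasible set into $2^q$ branches. Except in Section 5.2, $f$ and $g$ are convex and $h,G,H$ are affine, so each branch is a convex program. This class contains linear and convex quadratic programs with complementarity constraints, KKT reformulations of linear bilevel programs, and mixed-binary convex programs.

Relaxation methods thicken the complementarity set. Scholtes [17] replaces $G_iH_i=0$ by

$$G_i(x)H_i(x)\le t^2. \tag{SS}$$

Building on Kadrani, Dussault and Benchakroun [9], Kanzow and Schwartz [10] use a smooth description of

$$\min(G_i(x),H_i(x))\le t. \tag{KS}$$

The butterfly relaxation of Migot, Haddou and Dussault [13] is

$$\big(H_i(x)-t\theta_r(G_i(x))\big)\big(G_i(x)-t\theta_r(H_i(x))\big)\le0, \tag{B}$$

with a concave function such as $\theta_r(z)=z/(z+r)$. It consists of two convex wings that meet at the origin.

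The theory of these schemes is local and asymptotic. It describes the limits of exact or inexact stationary points as the relaxation closes [9, 10, 11, 12, 13, 17]. Recent methods that reach B-stationary points [15], including the randomized branch methods of [8], also have local guarantees. Global methods rely on branching [3] or logical Benders decomposition [2, 7]. As far as we know, none of them has a worst-case bound $c^q$ with $c<2$. This leaves a basic question open: *does relaxing the complementarity constraint reduce the combinatorial difficulty of the problem, and by how much?*

The closest earlier result concerns binary variables. Extending the random walk of Schöning [18], Brakensiek and Guruswami [4] proved that if a linear system has a solution in $\{0,1\}^q$, then a solution in $([0,\eta]\cup[1-\eta,1])^q$ can be found in randomized time $(2-2\eta)^q$, up to polynomial factors. There, every pair $(x_i,1-x_i)$ has the known size 1. In (MPCC), the sizes $G_i+H_i$ at a solution are unknown and may differ by many orders of magnitude. Applying [4] to a big-M formulation with constant $B$ gives only $\min(G_i,H_i)\le\eta B$, which says nothing about pairs smaller than $\eta B$.

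The butterfly suggests a stronger goal, because its wings narrow to a point and so control each pair at its own scale. For straight wings of slope $\kappa$, the requirement is

$$\min(G_i(x),H_i(x))\le\kappa\max(G_i(x),H_i(x)),\qquad i=1,\dots,q. \tag{1}$$

We show that this relative accuracy can be obtained exponentially faster than enumeration, without knowing the scales. The upper bounds below hold with high probability under Assumptions 2.1 and 2.2. For fixed $\kappa$, they omit factors polynomial in $q$ and in the logarithms of the tolerances and of the problem's scale.

- With $2^{(1-\kappa/2)q}$ convex programs, or $\kappa^{-2q}$ if $\kappa>6/7$, one finds a point of the butterfly whose value is at most the global optimal value of (MPCC), both up to a tolerance (Theorem 4.1). This point need not minimize the relaxed problem.
- With $2^{(1-\kappa/2)q}M^{\kappa/2}$ convex programs, one solves (MPCC) itself globally, up to a tolerance on the objective. Here $M$ counts the wing patterns whose relaxed value reaches the optimum (Theorem 4.2).
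- For straight wings, any method that learns about $f$ only by solving convex programs needs $2^{(1-O(\kappa\log(1/\kappa)))q}$ of them for the first task when $\kappa$ is small, and $e^{\Omega((1-\kappa)q)}$ when $\kappa$ is close to 1 (Theorem 4.3).

The idea of a random walk analysed through a multiplicative potential comes from [4, 18]. For binary variables, the bound of [4] is $(2/(1+\kappa))^q$, which is better than ours. What is new is a switching rule that works at all scales at once, and an explicit bounded potential that proves it.

Section 2 states the assumptions and defines the sub-problems. Section 3 presents the method and its potential. Section 4 proves the three results above. Section 5 treats linear data and derives a test of B-stationarity for nonconvex problems.

**Notations:** $e$ is the vector of ones when it appears as a vector, $z_+=\max(z,0)$, and $\log$ is the natural logarithm. The binary entropy is $\operatorname{ent}(z)=-z\log_2z-(1-z)\log_2(1-z)$. For $\sigma\in\{1,2\}^q$, the pattern $\sigma^{(i)}$ is $\sigma$ with entry $i$ changed.

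## 2 Preliminaries

### 2.1 The Butterfly Relaxation of a Convex MPCC

Let $X:=\{x\mid g(x)\le0,\ h(x)=0,\ G(x)\ge0,\ H(x)\ge0\}$.

**Assumption 2.1.** *The function $f$ and the components of $g$ are finite and convex, and $h,G,H$ are affine. The value $\underline f:=\inf_Xf$ is finite, and (MPCC) has a global minimizer $x^*$, with value $f^*$.*

A *wing function* is a continuous concave function $w:\mathbb R_+\to\mathbb R_+$ with $w(z)\le z$. For $x\in X$ put

$$F_{1i}(x):=H_i(x)-w(G_i(x)),\qquad F_{2i}(x):=G_i(x)-w(H_i(x)).$$

These functions are convex on $X$, and $F_{1i}+F_{2i}\ge0$. So $F_{1i}F_{2i}\le0$ holds exactly when $F_{1i}\le0$ or $F_{2i}\le0$. For a *pattern* $\sigma\in\{1,2\}^q$, let $F_\sigma:=(F_{\sigma_ii})_{i=1}^q$. The relaxed feasible set is the union of the $2^q$ convex sets

$$X_\sigma:=\{x\in X\mid F_\sigma(x)\le0\}.$$

The choice $w=t\theta_r$ gives (B), with the sign constraints left unrelaxed as in [13, Section 5.1]. The choice $w(z)=\kappa z$ gives the *straight wings* (1).

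**Assumption 2.2.** *With $u_i:=G_i(x^*)+H_i(x^*)$, the numbers $U>0$ and $\kappa\in(0,1)$ satisfy*

$$\sum_{i=1}^qu_i\le U\qquad\text{and}\qquad w(u_i)\ge\kappa u_i\quad(i=1,\dots,q).$$

The second condition is automatic for straight wings. For $w(z)=tz/(z+r)$ with $t\le r$, it holds with $\kappa=t/(r+U)$.

### 2.2 Wing Sub-problems and their $\epsilon$-solutions

The set $X_\sigma$ may be empty or may violate every constraint qualification. We therefore use the elastic form, as in [1]. For a penalty parameter $\rho>0$, let

$$v(\sigma):=\inf_{x\in X}f_\sigma(x),\qquad f_\sigma(x):=f(x)+\rho\sum_{i=1}^q\big(F_{\sigma_ii}(x)\big)_+. \tag{$P_\sigma$}$$

**Definition 2.1.** *A pair $(x,\lambda)\in X\times[0,\rho]^q$ is an $\epsilon$-solution of $(P_\sigma)$ if*

$$f_\sigma(x)\le f(y)+\lambda^TF_\sigma(y)+\epsilon\qquad\text{for all }y\in X. \tag{2}$$

This is the usual stopping test on the duality gap.

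**Lemma 2.1.** *If the data are as in Assumption 2.1, then $(P_\sigma)$ has an $\epsilon$-solution for all $\sigma$, $\rho>0$ and $\epsilon>0$. The same holds with $X$ replaced by any nonempty convex subset.*

*Proof.* We have $f_\sigma(x)=\max_{\lambda\in[0,\rho]^q}\{f(x)+\lambda^TF_\sigma(x)\}$. The expression in braces is continuous, convex in $x$ and linear in $\lambda$, and the box is compact. By the minimax theorem [20], the finite number $v(\sigma)$ equals $\inf_X(f+\lambda^TF_\sigma)$ for some $\lambda$ in the box. Take this $\lambda$ and any $x\in X$ with $f_\sigma(x)\le v(\sigma)+\epsilon$. □

## 3 The Wing-Switching Method

### 3.1 The Algorithm

Each pair carries a counter $T_i$ that accumulates its multiplier. The wing of pair $i$ is switched at a rate proportional to $\lambda_i/T_i$.

> **Algorithm 1: one run of the wing-switching method.**
>
> **Data:** $p>0$, $\rho>0$, $\epsilon>0$ and a number of iterations $N$.
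>
> Draw $\sigma^0$ uniformly from $\{1,2\}^q$ and set $T^0:=e$. For $k=0,\dots,N-1$:
>
> 1. Compute an $\epsilon$-solution $(x^k,\lambda^k)$ of $(P_{\sigma^k})$. If $\lambda^k=0$, leave the loop.
> 2. Draw independent $\xi_1,\dots,\xi_q$ uniformly from $(0,1)$. Set $\Delta_i:=T_i^k(\xi_i^{-1/p}-1)/\lambda_i^k$, with $\Delta_i:=\infty$ if $\lambda_i^k=0$.
> 3. Let $j$ minimize $\Delta_j$. Set $T^{k+1}:=T^k+\Delta_j\lambda^k$ and $\sigma^{k+1}:=(\sigma^k)^{(j)}$.
>
> **Return** the pair $(\sigma^k,x^k)$ with the least value $f_{\sigma^k}(x^k)$.

Step 1 may return any $\epsilon$-solution, chosen by any measurable rule depending on the past.

The reason for the rule is as follows. Call a wing *right* if it is the one chosen by the pattern of $x^*$, and *wrong* otherwise. If $f_\sigma(x)>f^*+\epsilon$, then (2) with $y=x^*$ gives

$$\sum_{i\text{ wrong}}\lambda_iu_i>\kappa\sum_{i\text{ right}}\lambda_iu_i.$$

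If $u$ were known, switching pair $i$ with probability proportional to $\lambda_iu_i$ would correct a wrong wing with probability at least $\kappa/(1+\kappa)$, as in Schöning's walk. The factor $1/T_i$ replaces the unknown $u_i$. A similar normalization is used in adaptive gradient methods [6].

We use the following parameters:

$$(p,\beta):=\begin{cases}\big(\kappa,\ 2^{1-\kappa/2}\big)&\text{if }\kappa\le6/7,\\[2pt] \big(1/(1-\kappa),\ \kappa^{-2}\big)&\text{if }\kappa>6/7,\end{cases}\qquad\gamma:=1-\log_2\beta, \tag{3}$$

$$N:=\Big\lceil pq\log_2\Big(1+\frac{(q+3)\rho U}{\epsilon}\Big)\Big\rceil+q+4. \tag{4}$$

Since $(7/6)^2<\sqrt2$, the number $\beta$ is nonincreasing in $\kappa$ and satisfies $1<\beta\le2^{1-\kappa/2}$. Hence $\kappa/2\le\gamma<1$.

### 3.2 The Potential

For $z\ge0$, put $c:=(1+\kappa)z$ and $J(a,b):=\int_0^\infty e^{-y}y^a(y+c)^b\,dy$. Define

$$\varphi_+(z):=\frac{e^{-\kappa z}}{\Gamma(2p)}J(p-1,p),\qquad\varphi_-(z):=\frac{e^{-\kappa z}}{\Gamma(2p)}J(p,p-1).$$

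A right wing will contribute a factor $\varphi_+$ to the potential, and a wrong wing a factor $\varphi_-$.

**Lemma 3.1.** *The functions $\varphi_\pm$ are continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\varphi_\pm(0)=1$ and $0<\varphi_-\le\varphi_+$. For $z>0$,*

$$z\varphi_+'+p(\varphi_--\varphi_+)=-\kappa z\varphi_+,\qquad z\varphi_-'+p(\varphi_+-\varphi_-)=z\varphi_-. \tag{5}$$

*Moreover, $\varphi_+(z)+\varphi_-(z)\ge2e^{-\kappa z}$.*

*Proof.* Regularity follows from dominated convergence, and both integrals equal $\Gamma(2p)$ at $z=0$. We have

$$J(p-1,p)-J(p,p-1)=cJ(p-1,p-1)\ge0, \tag{6}$$

so $\varphi_-\le\varphi_+$.

Note that $z\,d/dz=c\,d/dc$. Since $c\frac{d}{dc}J(p-1,p)=pcJ(p-1,p-1)$, identity (6) gives the first equation in (5).

Integrating the derivative of $e^{-y}y^p(y+c)^{p-1}$ over $(0,\infty)$ gives

$$(p-1)J(p,p-2)=J(p,p-1)-pJ(p-1,p-1).$$

The left side is $\frac{d}{dc}J(p,p-1)$. Multiplying by $c$ and using (6), we obtain

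$$z\varphi_-'=-\kappa z\varphi_-+c\varphi_--p(\varphi_+-\varphi_-),$$

which is the second equation.

Adding the two equations gives $(\varphi_++\varphi_-)'=\varphi_--\kappa\varphi_+\ge-\kappa(\varphi_++\varphi_-)$. This proves the last claim. □

The gain over enumeration comes from the fact that $\varphi_+$ stays below 2.

**Lemma 3.2.** *With the parameters (3), $\varphi_+(z)\le\beta$ for all $z\ge0$.*

*Proof.* *Case $p=\kappa$.* Apply Jensen's inequality to the concave function $y\mapsto(y+c)^\kappa$ and the Gamma law of shape $\kappa$, whose mean is $\kappa$. This gives

$$\varphi_+(z)\le\frac{\Gamma(\kappa)}{\Gamma(2\kappa)}e^{-\kappa z}\big(\kappa+(1+\kappa)z\big)^\kappa.$$

The right side is largest at $z=1/(1+\kappa)$, so

$$\varphi_+(z)\le2\,\frac{\Gamma(1+\kappa)}{\Gamma(1+2\kappa)}(1+\kappa)^\kappa e^{-\kappa/(1+\kappa)}. \tag{7}$$

The digamma function $\psi=(\log\Gamma)'$ is concave, and $\psi'(y+1)=\sum_{m\ge1}(y+m)^{-2}\le1/(y+\frac12)$. Thus $\psi(y+1)-\log(y+\frac12)$ decreases to 0, and $\psi(y)\ge\log(y+\frac12)-1/y$. Therefore

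$$\log\frac{\Gamma(1+2\kappa)}{\Gamma(1+\kappa)}\ge\frac\kappa2\big(\psi(1+\kappa)+\psi(1+2\kappa)\big)\ge\frac\kappa2\log\big[(\tfrac32+\kappa)(\tfrac32+2\kappa)\big]-\frac{\kappa}{1+\kappa}.$$

The product in brackets is at least $2(1+\kappa)^2$. Substituting in (7) gives $\varphi_+\le2^{1-\kappa/2}$.

*Case $p=1/(1-\kappa)$.* Let $z>0$ and $b:=c/2$. Shifting the integration variable by $b$ gives

$$\varphi_\pm(z)=\frac{e^{b-\kappa z}}{\Gamma(2p)}\int_b^\infty e^{-y}(y^2-b^2)^{p-1}(y\pm b)\,dy.$$

The weight $e^{-y}(y^2-b^2)_+^{p-1}$ on $(0,\infty)$ is proportional to the Gamma density of shape $2p-1$ times the nondecreasing function $(1-b^2/y^2)_+^{p-1}$. By Chebyshev's association inequality, the mean $m$ of $y$ under this weight is at least $2p-1=(1+\kappa)p$. Hence

$$\frac{\varphi_+-\varphi_-}{\varphi_+}=\frac{2b}{m+b}\le\frac{z}{p+z/2}.$$

By (5), $(\log\varphi_+)'\le(1+z/(2p))^{-1}-\kappa$, so $\varphi_+(z)\le e^{-\kappa z}(1+z/(2p))^{2p}$. The right side is largest at $z=2/\kappa$, where it equals

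$$e^{-2}\kappa^{-2p}=\kappa^{-2}\exp\Big(\frac{2\kappa}{1-\kappa}\log\frac1\kappa-2\Big)\le\kappa^{-2}.\qquad□$$

It remains to describe how expectations change in one iteration. Introduce a time variable by $s_0:=0$ and $s_{k+1}:=s_k+\Delta_j$, and call $Y^k:=(\sigma^k,T^k,s_k,k)$ the *state*. Fix a horizon $S>0$. If $s_k<S$ and $\lambda^k\ne0$, the *truncated successor* of $Y^k$ is

$$Y':=\begin{cases}Y^{k+1}&\text{if }s_{k+1}<S,\\ \big(\sigma^k,\ T^k+(S-s_k)\lambda^k,\ S,\ k\big)&\text{otherwise.}\end{cases}$$

For a function $\Psi(\sigma,T,s,k)$ that is continuously differentiable in $(T,s)$ for $T>0$, put

$$\mathcal A_\lambda\Psi:=\frac{\partial\Psi}{\partial s}+\sum_{i=1}^q\lambda_i\Big[\frac{\partial\Psi}{\partial T_i}+\frac p{T_i}\big(\Psi(\sigma^{(i)},T,s,k+1)-\Psi(\sigma,T,s,k)\big)\Big].$$

The next lemma is an elementary case of Dynkin's formula for piecewise-deterministic processes [5].

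**Lemma 3.3.** *Condition on the run up to and including step 1 of iteration $k$, and suppose $s_k<S$ and $\lambda^k\neq0$. If $\mathcal A_{\lambda^k}\Psi(\sigma^k,T,s,k)\ge0$ for all $T\ge e$ and $s\ge0$, then $\mathbb E\,\Psi(Y')\ge\Psi(Y^k)$. If this expression vanishes identically, equality holds.*

*Proof.* Drop the index $k$ from $\sigma,T,s,\lambda$. By step 2, $\mathbb P(\Delta_i>\tau)=(1+\tau\lambda_i/T_i)^{-p}$. Put

$$Q(\tau):=\prod_i(1+\tau\lambda_i/T_i)^{-p},\qquad\pi_i(\tau):=\frac{p\lambda_i}{T_i+\tau\lambda_i}.$$

Then $Q(\tau)=\mathbb P(\min_i\Delta_i>\tau)$ and $Q'=-Q\sum_i\pi_i$. The event that $j=i$ and $\Delta_j\in d\tau$ has probability $Q(\tau)\pi_i(\tau)\,d\tau$.

Let $\Psi_0(\tau):=\Psi(\sigma,T+\tau\lambda,s+\tau,k)$, $\Psi_i(\tau):=\Psi(\sigma^{(i)},T+\tau\lambda,s+\tau,k+1)$ and $D:=S-s$. Then

$$\mathbb E\,\Psi(Y')=Q(D)\Psi_0(D)+\int_0^DQ\sum_i\pi_i\Psi_i\,d\tau=\Psi_0(0)+\int_0^DQ\Big[\Psi_0'+\sum_i\pi_i(\Psi_i-\Psi_0)\Big]d\tau.$$

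The bracket is $\mathcal A_\lambda\Psi$ at $(\sigma,T+\tau\lambda,s+\tau,k)$. □

## 4 Theoretical Properties

We first bound the cost of finding a relaxed point that is as good as $x^*$. We then recover exact complementarity, and finally prove lower bounds.

### 4.1 A Global Guarantee for the Relaxation

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\rho,\epsilon>0$. Run Algorithm 1 with $p$ from (3) and at least the number $N$ of iterations in (4). With probability at least $\frac14\beta^{-q}$, it returns $(\sigma,x)$ such that*

$$f_\sigma(x)\le f^*+2\epsilon. \tag{8}$$

*Consequently, for $\delta\in(0,1)$, the best of $\lceil4\beta^q\log(1/\delta)\rceil$ independent runs yields, with probability at least $1-\delta$, a pattern $\sigma$ and a point $x\in X$ with*

$$f(x)\le f^*+2\epsilon,\qquad\sum_{i=1}^q\big(F_{\sigma_ii}(x)\big)_+\le\frac{f^*-\underline f+2\epsilon}{\rho}.$$

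Since $N$ depends only on $\log\rho$, the violation of the butterfly constraints can be made exponentially small at polynomial cost.

*Proof.* Set $\sigma_i^*:=1$ if $H_i(x^*)=0$, and $\sigma_i^*:=2$ otherwise. Then

$$F_{\sigma_ii}(x^*)=-w(u_i)\le-\kappa u_i\quad\text{if }\sigma_i=\sigma_i^*,\qquad F_{\sigma_ii}(x^*)=u_i\quad\text{if }\sigma_i\ne\sigma_i^*.$$

Call an iteration *successful* if its pair $(\sigma,x)$ satisfies (8). At an unsuccessful iteration, (2) with $y=x^*$ gives $\lambda^TF_\sigma(x^*)>\epsilon$. In particular $\lambda\ne0$, and

$$\sum_{\sigma_i\ne\sigma_i^*}\lambda_iu_i-\kappa\sum_{\sigma_i=\sigma_i^*}\lambda_iu_i>\epsilon. \tag{9}$$

Let $S:=(q+3)U/\epsilon$. Follow the truncated successors of $Y^0$ until the first of these events occurs:

- (a) an iteration $k<N$ with $s_k<S$ is successful;
- (b) the time reaches $S$;
- (c) the $N$-th switch is made before time $S$.

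Let $Y^{\rm end}$ be the state at that moment. It is reached after at most $N$ transitions, each starting from an unsuccessful iteration. Throughout, $1\le T_i\le1+\rho S$. It suffices to bound $\mathbb P(\mathrm a)$ from below.

*Event (c) is unlikely.* The function $\Theta:=2^k\prod_iT_i^{-p}$ satisfies $\mathcal A_\lambda\Theta=0$ for every $\lambda$. Applying Lemma 3.3 to each transition gives

$$1=\mathbb E\,\Theta(Y^{\rm end})\ge2^N(1+\rho S)^{-pq}\,\mathbb P(\mathrm c).$$

By (4), $\mathbb P(\mathrm c)\le2^{-q-4}$.

*The potential does not decrease in expectation.* Define

$$\Psi(\sigma,T,s,k):=e^{-\epsilon s/U}\prod_{\sigma_i=\sigma_i^*}\varphi_+\Big(\frac{u_iT_i}U\Big)\prod_{\sigma_i\ne\sigma_i^*}\varphi_-\Big(\frac{u_iT_i}U\Big).$$

If $u_i=0$, the $i$-th factor is identically 1 and the $i$-th bracket in $\mathcal A_\lambda\Psi$ vanishes. If $u_i>0$, apply (5) with $z=u_iT_i/U$. The $i$-th bracket equals $-\kappa u_i\Psi/U$ when $\sigma_i=\sigma_i^*$, and $u_i\Psi/U$ otherwise. Hence

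$$\mathcal A_\lambda\Psi=\frac\Psi U\Big(\sum_{\sigma_i\ne\sigma_i^*}\lambda_iu_i-\kappa\sum_{\sigma_i=\sigma_i^*}\lambda_iu_i-\epsilon\Big).$$

By (9), this is positive at every unsuccessful iteration. Lemmas 3.3 and 3.1 now give

$$\mathbb E\,\Psi(Y^{\rm end})\ge\mathbb E\,\Psi(Y^0)=\prod_{i=1}^q\frac{\varphi_+(u_i/U)+\varphi_-(u_i/U)}2\ge e^{-\kappa\sum_iu_i/U}\ge e^{-1}.$$

*Conclusion.* By Lemma 3.2, $\Psi\le\beta^qe^{-\epsilon s/U}$. Therefore

$$e^{-1}\le\beta^q\big(\mathbb P(\mathrm a)+e^{-(q+3)}+2^{-q-4}\big).$$

Since $\beta<2$, we obtain $\beta^q\,\mathbb P(\mathrm a)\ge e^{-1}-e^{-3}-\frac1{16}>\frac14$. The last assertion follows by repetition, the definition of $f_\sigma$, and $f\ge\underline f$ on $X$. □

### 4.2 Global Solution of the MPCC

With high probability, the value found in Theorem 4.1 is a lower bound on $f^*$ up to $2\epsilon$. We now use it for branching.

A *node* of depth $d$ is a vector $\tau\in\{1,2\}^d$. Its problem is (MPCC) with pair $i\le d$ replaced by $H_i=0\le G_i$ if $\tau_i=1$, and by $G_i=0\le H_i$ if $\tau_i=2$. This problem has convex data and $q-d$ pairs. Let $X^\tau\subseteq X$ be its convex relaxation, and put $\ell:=\log((q+1)/\delta)$.

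The *label* of $\tau$ is $+\infty$ if $X^\tau=\emptyset$; we count this test as one convex program. Otherwise, the label is the best value returned by $\lceil4\beta^{q-d}\ell\rceil$ runs of Algorithm 1 on the node problem, each with the number $N$ from (4). At depth $q$ no pair is left, and a run simply minimizes $f$ on the branch $X^\tau$ to accuracy $\epsilon$.

> **Algorithm 2: branching with the butterfly bound.**
>
> Label the root and put it in a list. Repeat:
>
> 1. Remove a node with least label from the list.
> 2. If it has depth $q$, return the point that gave its label.
> 3. Otherwise, label its two children and add them to the list.

The cost depends on the number of patterns that the relaxation cannot distinguish from an optimal one:

$$M:=\#\{\sigma\in\{1,2\}^q\mid v(\sigma)\le f^*+2\epsilon\}.$$

The algorithm does not need to know $M$.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\rho,\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns a feasible point $x$ of (MPCC) with $f(x)\le f^*+2\epsilon$ after solving at most*

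$$2(q+1)(4\ell+1)(N+1)\,\beta^qM^\gamma$$

*convex programs. Moreover, $\beta^qM^\gamma\le2^{(1-\kappa/2)q}M^{\kappa/2}$.*

*Proof.* Let $\sigma^*$ be as in the previous proof. For each of the $q+1$ prefixes of $\sigma^*$, the point $x^*$ is a global minimizer of the node problem and both assumptions hold. By Theorem 4.1 and a union bound, with probability at least $1-\delta$ every such prefix that is labelled receives a label at most $f^*+2\epsilon$. We work on this event.

The list contains a prefix of $\sigma^*$ whenever step 1 begins. So every removed node has label at most $f^*+2\epsilon$. In particular, the returned point lies on a branch and has the claimed value.

Let $\tau$ be a removed node of depth $d$. Its label comes from a point $x\in X^\tau$ and a pattern $\sigma'$ on the other pairs. Since $F_{\tau_ii}(x)\le0$ for $i\le d$, the label equals $f_\sigma(x)$ for $\sigma=(\tau,\sigma')$. Hence $\tau$ is a prefix of one of the $M$ patterns counted above. At most $M$ nodes are therefore removed at each depth, and the number of labelled nodes of depth $d$ is at most

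$$\min(2^d,2M)\le(2^d)^{1-\gamma}(2M)^\gamma\le2\beta^dM^\gamma.$$

Each costs at most $(4\ell+1)\beta^{q-d}(N+1)$ convex programs. Summing over $d=0,\dots,q$ gives the bound. Finally, $\beta^qM^\gamma=2^q(M/2^q)^\gamma$, where $M\le2^q$ and $\gamma\ge\kappa/2$. □

Thus, for fixed $\kappa$, the method is exponentially faster than enumeration whenever $M\le2^{(1-\alpha)q}$ for a fixed $\alpha>0$. It gives no improvement when $M$ is close to $2^q$.

### 4.3 Lower Bounds

Suppose that the constraints are known and that $f$ is accessed through the following oracle. A query consists of a nonempty compact convex set $C$ and a continuous convex function $\chi$ on $C$. The oracle returns:

- a minimizer $x$ of $f+\chi$ on $C$, with the value $f(x)$;
- a subgradient $a\in\partial f(x)$ such that $x$ also minimizes $a^Ty+\chi(y)$ over $y\in C$.

If several answers are valid, the oracle chooses one. Multipliers can be computed from $a$ without another query. For compact $X$, the model covers Algorithms 1 and 2, the node problems of branch-and-bound, and the sub-problems of Benders methods. The proof uses the classical device of hiding a perturbation from the oracle [14].

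**Theorem 4.3.** *For every $\kappa\in(0,1)$ there is $c_\kappa>0$ such that the following holds for all $q\ge1$, with $\epsilon_0:=c_\kappa/q$. Suppose a randomized algorithm makes at most $K$ queries. Suppose that, for every instance of Assumption 2.1 with $q$ pairs, $X=[-1,1]^n$ and $f$ piecewise linear, it returns with probability at least $1/2$ a point $x\in X$ that satisfies $f(x)\le f^*+\epsilon_0$ and violates each inequality (1) by at most $\epsilon_0$. Then*

$$K+1\ge\frac14\max\Big\{2^{\left(1-\operatorname{ent}\left(\frac\kappa{1+\kappa}\right)\right)q},\ \exp\Big(\frac1{10}\Big\lfloor\frac{(1-\kappa)q}3\Big\rfloor\Big)\Big\}.$$

*Proof.* Let $m$ be either 1 or $\lceil1/(1-\kappa)\rceil$, and let $n\ge1$ satisfy $(2m-1)n\le q$.

*The constraints.* Take the pairs

$$0\le1+x_i\perp\kappa^j(1-x_i)\ge0,\qquad i=1,\dots,n,\quad|j|\le m-1,$$

repeating some to reach $q$ pairs. Then $X=[-1,1]^n$, and the feasible set is $\{-1,1\}^n$.

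The pair $(i,j)$ violates (1) exactly when $(1+x_i)/(1-x_i)\in(\kappa^{j+1},\kappa^{j-1})$. These intervals cover $(\kappa^m,\kappa^{-m})$, which corresponds to

$$|x_i|<\mu:=\frac{1-\kappa^m}{1+\kappa^m}.$$

The largest violation over $j$ is a piecewise linear function of $x_i$ that is positive on $(-\mu,\mu)$. So there is a constant $C_\kappa$ such that every acceptable output satisfies $|x_i|\ge\mu-C_\kappa\epsilon_0$ for all $i$.

Let $\nu:=\mu-(C_\kappa+2)\epsilon_0$ and

$$I(z):=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z).$$

Choose $c_\kappa$ so small that $\nu>0$ and $n(I(\mu)-I(\nu))\le\log2$. This is possible because $n\le q$ and $I$ is Lipschitz on $[0,\mu]$.

*The objectives.* For $b\in\{-1,1\}^n$, let

$$f_b(x):=\max\{a^Tx\mid\|a\|_\infty\le1,\ a^Tb\le\nu n\}.$$

Then $f_b\le\|\cdot\|_1$ and $f^*\le f_b(b)\le\nu n$. Every acceptable output satisfies $\operatorname{sign}(x)^Tb>\nu n$. Otherwise we would have $f_b(x)=\|x\|_1\ge\nu n+2\epsilon_0n>f^*+\epsilon_0$.

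*The oracle.* Fix an oracle for the objective $\|\cdot\|_1$. Its answers satisfy $\|a\|_\infty\le1$ and $a^Tx=\|x\|_1$. If also $a^Tb\le\nu n$, then $f_b(x)=\|x\|_1=a^Tx$ and $f_b(y)\ge a^Ty$ for all $y$. The same answer is then valid for $f_b$, and we let the oracle for $f_b$ give it.

Fix the random choices of the algorithm and run it on $\|\cdot\|_1$. Consider the at most $K$ subgradients it receives and the sign vector of its output. These vectors do not depend on $b$. If all satisfy $a^Tb\le\nu n$, the run on $f_b$ is identical and fails.

For uniformly random $b$ and $\|a\|_\infty\le1$, Chernoff's bound gives

$$\mathbb P(a^Tb>\nu n)\le\inf_{s>0}e^{-s\nu n}(\cosh s)^n=e^{-nI(\nu)}\le2e^{-nI(\mu)}.$$

Averaging over $b$ and the random choices yields $\frac12\le2(K+1)e^{-nI(\mu)}$.

*The two bounds.* For $m=1$ and $n=q$, we have $e^{I(\mu)}=2^{1-\operatorname{ent}(\kappa/(1+\kappa))}$, which gives the first bound. For $m=\lceil1/(1-\kappa)\rceil$, we have $\kappa^m\le e^{-1}$, so $I(\mu)\ge\mu^2/2\ge\frac12\tanh^2(\frac12)>\frac1{10}$. Also $2m-1\le3/(1-\kappa)$, so we may take $n=\lfloor(1-\kappa)q/3\rfloor$. The second bound is trivial if this number is 0. □

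For straight wings and $\kappa>6/7$, Theorems 4.1 and 4.3 show that the required number of convex programs is $e^{\Theta((1-\kappa)q)}$, up to the factor $N$. For small $\kappa$, the best possible saving in the exponent lies between $\kappa/2$ and $\operatorname{ent}(\kappa/(1+\kappa))$.

**Remark 4.1.** The same proof applies to (SS) and (KS), both of which imply $\min(G_i,H_i)\le t$. Use the pairs $\frac B2(1+x_i)\perp\frac B2(1-x_i)$ with $B>2t$, and take $\mu=1-2t/B$. The lower bound becomes $\frac14\,2^{(1-\operatorname{ent}(t/B))q}$. So if $t$ is small enough to control pairs much smaller than the largest one, the worst-case exponent is close to that of enumeration. Straight wings control all pairs in relative terms with an exponent independent of $B$.

## 5 Linear Data

### 5.1 Exact Solutions and Bit Complexity

Let all data be affine and rational, and let $w(z)=\kappa z$ with $\kappa\in(0,1)$ rational. Write $L$ for the encoding length of the data and $\kappa$. Let $M_\kappa$ be the number of patterns $\sigma$ for which $X_\sigma$ contains a point with $f(x)\le f^*$.

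**Theorem 5.1.** *Suppose that such a problem has a global minimizer; $f$ need not be bounded below on $X$. With $\beta,\gamma$ from (3), there are randomized Turing machine algorithms which, with probability at least $2/3$,*

*(i) find $x\in X$ satisfying (1) and $f(x)\le f^*$ in time $\beta^q\operatorname{poly}(L)$;*

*(ii) find a global minimizer of (MPCC) in time $\beta^qM_\kappa^\gamma\operatorname{poly}(L)$.*

*Proof.* *Reductions.* If $\kappa>1-1/(8q)$, replace $\kappa$ by this number. Then (1) becomes stronger, $M_\kappa$ and $\gamma$ do not increase, and the new $\beta^q$ is at most $4/3$. So we may assume $p\le8q$.

Some global minimizer solves a branch linear program and has polynomial encoding length. Add a box of size $2^{\operatorname{poly}(L)}$ containing it. This makes $X$ a polytope, preserves $f^*$, and does not increase $M_\kappa$.

*Parameters.* The standard size estimates for linear programs [19, Chapter 10] give a computable integer $\Lambda\ge2$, with $\log\Lambda\le\operatorname{poly}(L)$, such that:

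- $|f|\le\Lambda$ and $\sum_i(G_i+H_i)\le\Lambda$ on $X$;
- if $X_\sigma=\emptyset$, then $\sum_i(F_{\sigma_ii})_+\ge1/\Lambda$ on $X$;
- if $X_\sigma\ne\emptyset$, then $\min_{X_\sigma}f$ has optimal multipliers at most $\Lambda$;
- the minimum of $f$ on any $X_\sigma$ or any branch is either at most $f^*$ or greater than $f^*+1/\Lambda$.

Take $U=\Lambda$, $\rho=4\Lambda^2$ and $\epsilon=1/(2\Lambda)$. Then $N\le\operatorname{poly}(L)$. If $X_\sigma=\emptyset$, then $v(\sigma)\ge3\Lambda>f^*+2\epsilon$. Otherwise the penalty is exact and $v(\sigma)=\min_{X_\sigma}f$. Hence $v(\sigma)\le f^*+2\epsilon$ holds exactly when $X_\sigma$ contains a point with $f(x)\le f^*$.

Solve all sub-problems exactly with a deterministic polynomial-time linear programming algorithm. For (i), apply Theorem 4.1 and then minimize $f$ on the resulting $X_\sigma$. For (ii), apply Theorem 4.2. The value of the returned branch is at most $f^*+1/\Lambda$, so it equals $f^*$.

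*Finite precision.* The real numbers in Algorithm 1 affect the output only through the indices $j$. Put $\zeta_i:=\xi_i^{-1/p}-1$. The density of $\log\zeta_i$ is $p\zeta_i(1+\zeta_i)^{-p-1}\le1$. So, for $\eta>0$, outside an event of probability $O(Nq^2\eta)$ the following holds in every iteration of a run: all $\xi_i$ lie in $[\eta,1-\eta]$, and any two finite values $\log\Delta_i$ differ by more than $\eta$.

Each $\Delta_i$ and each new counter is a linear combination of the old counters with nonnegative coefficients. Relative rounding errors therefore grow only linearly with $k$. Floating-point arithmetic with relative precision a small multiple of $\eta/N$ then selects the same indices as the exact run.

Take $\eta$ to be a small multiple of $2^{-q}/(Nq^2)$. Mantissas, exponents and the required random bits then have length $\operatorname{poly}(L)$. The success probability guaranteed for one run is at most halved, and doubling the number of runs completes the proof. □

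The butterfly bound can be exponentially stronger than the bound obtained by dropping complementarity.

**Example 5.1.** Let $q\ge8$ and consider

$$\min\sum_{i=1}^q\big(2q^2|x_i-y_i-1|-x_i-y_i\big)\quad\text{s.t.}\quad x_i,y_i\le2q^3,\quad0\le x_i\perp y_i\ge0,$$

written with auxiliary variables so that the data are linear. Here $f^*=-q$.

At any node with a free pair, setting this pair to $(2q^3,2q^3)$ and all others to zero gives the value $-2q^3$. Branch-and-bound with the convex relaxation therefore prunes no interior node and generates all $2^q$ leaves.

For $\kappa=1-1/q$, both wings satisfy $x_i+y_i\le(2q-1)|x_i-y_i|$. So the $i$-th term is at least $-(2q-1)$ on the first wing and at least $2q^2$ on the second. Hence $M_\kappa=1$. Since $\beta^q\le9$, Theorem 5.1(ii) gives polynomial time.

For small $\kappa$, the following reduction, which is the one used in [4], limits what can be improved in running time.

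**Proposition 5.1.** *Let $k\ge3$ and $\kappa=1/k$. If task (i) of Theorem 5.1 can be done in randomized time $2^{(1-s)q}\operatorname{poly}(L)$, then so can $k$-SAT with $q$ variables.*

*Proof.* Take $f=0$ and the pairs $0\le x_i\perp1-x_i\ge0$. Require the literals of each clause to sum to at least 1. If the formula is satisfiable, this problem is feasible. A point of $X$ satisfying (1) has every coordinate within $1/(k+1)$ of 0 or 1. Its rounding satisfies every clause, since a falsified clause would have sum at most $k/(k+1)$. Run the algorithm for its allotted time and check the rounded output. □

A saving $s$ with $s/\kappa\to\infty$ as $\kappa\to0$ would thus refute the randomized Super Strong Exponential Time Hypothesis [21]. Under this hypothesis, the saving $\kappa/2$ has the right order.

### 5.2 Testing B-stationarity for Nonconvex Problems

Now let the data of (MPCC) be merely continuously differentiable, and let $\bar x$ be feasible with $q_0\ge1$ biactive pairs. The linearized cone $\mathscr L_{MPCC}(\bar x)$ consists of the directions $d$ such that:

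- $\nabla g_i(\bar x)^Td\le0$ for the active $g_i$, and $\nabla h_i(\bar x)^Td=0$ for all $i$;
- $\nabla G_i(\bar x)^Td=0$ if $H_i(\bar x)>0$, and $\nabla H_i(\bar x)^Td=0$ if $G_i(\bar x)>0$;
- $0\le\nabla G_i(\bar x)^Td\perp\nabla H_i(\bar x)^Td\ge0$ for the biactive pairs.

The point $\bar x$ is *B-stationary* [16] if $\nabla f(\bar x)^Td\ge0$ on this cone. Relax its $q_0$ complementarity conditions by straight wings of slope $\kappa$, and let $D_\kappa$ be the number of patterns that admit a direction with $\nabla f(\bar x)^Td<0$.

**Corollary 5.1.** *Let $\kappa\in(0,1)$ and the gradients at $\bar x$ be rational, with encoding length $L$. In time $\beta^{q_0}(1+D_\kappa)^\gamma\operatorname{poly}(L)$, a randomized algorithm either returns a descent direction in $\mathscr L_{MPCC}(\bar x)$ or declares $\bar x$ B-stationary. If $\bar x$ is not B-stationary, it returns a direction with probability at least $2/3$.*

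*Proof.* Minimize $\nabla f(\bar x)^Td$ over $\mathscr L_{MPCC}(\bar x)$ subject to $\nabla f(\bar x)^Td\ge-1$. The optimal value is 0 if $\bar x$ is B-stationary, and $-1$ otherwise. Run the algorithm of Theorem 5.1(ii), but declare B-stationarity as soon as the least label is nonnegative.

Every $X_\sigma$ contains 0, so the penalty is exact. A node with a negative label is therefore a prefix of one of the $D_\kappa$ patterns. The count in the proof of Theorem 4.2 applies with $1+D_\kappa$ in place of $M$. A removed leaf gives a descent direction. If the optimal value is $-1$, then with probability at least $2/3$ the least label stays at most $-1+2\epsilon<0$, so a leaf is removed. □

## 6 Concluding Remarks

For convex data, opening the wings of the butterfly reduces the global cost of the problem. For every fixed slope, a relaxed point as good as the global optimum can be found exponentially faster than by enumeration, with only logarithmic dependence on the scales of the pairs. The same method solves the unrelaxed problem exponentially faster than enumeration whenever an exponentially small fraction of the wing patterns reaches the optimal value.

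The bounds remain exponential, and the gain vanishes in the regime $t=o(r)$ used in [13] to obtain M-stationary limits. We have made no numerical experiments.

Three questions remain open: whether the method can be derandomized, whether the base $2/(1+\kappa)$ of the binary case can be reached with unknown scales, and whether the logarithmic gap in the oracle bound for small $\kappa$ can be closed.
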